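\documentclass[prl,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\F}{\mathbb F}
\newcommand{\tO}{\widetilde O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{A PCP theorem for quantum generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A basic goal of quantum machine learning is an advantage over classical models that survives noise and coarse approximation. Gao, Zhang and Duan showed that generative models built from graph states cannot be matched by factor graphs to small relative error, unless the polynomial hierarchy collapses. Generative models, however, are scored by log-likelihood per variable, and on that scale a constant relative error is invisible. Here we show that the separation is extensive. For every fixed readout noise below $\sin^2(\pi/8)\approx14.6\%$, we construct constant-depth models on $N$ qubits that no polynomial-size factor graph approximates even within a factor $2^{\epsilon N}$, under the same assumption. The linear exponent and the noise threshold are both optimal. We also show that estimating the training loss per qubit to within a fixed constant is hard for NQP, the quantum analogue of NP defined by nonzero acceptance probability. These results follow from an unconditional PCP theorem for that class. It is NQP-complete to tell whether a string is a possible output of a measured graph state of degree three, or differs from every possible output in a constant fraction of its bits.
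\end{abstract}

\maketitle

A generative model describes data by a probability distribution, and most classical models can be written as factor graphs with hidden variables. Gao, Zhang and Duan introduced a quantum generative model (QGM) that contains all factor graphs \cite{GZD}. They proved that some QGMs cannot be approximated by polynomial-size factor graphs to relative error below $1/2$, unless the polynomial hierarchy (PH) collapses. Later work found unconditional separations from restricted classical models \cite{Gao22}, and quantum models that are easy to train but hard to simulate \cite{Huang}. Against general factor graphs, a basic question has remained open: how large is the advantage of a realistic, noisy quantum model?

Without noise, an amplitude can vanish exactly, and deciding whether it does is hard \cite{FGHP}. A single bit flip can destroy such a zero. Fujii and Tamate recovered hardness for constant relative error under constant noise \cite{FT}, and related results hold for injective tensor networks \cite{ABN,HWM}. Taking disjoint copies raises a constant factor to $2^{N^{1-c}}$ for any $c>0$, where $N$ is the number of qubits. The difference in log-likelihood per qubit still tends to zero. For classical constraint problems, the passage to a constant gap per variable is the theorem on probabilistically checkable proofs (PCP theorem) \cite{PCP,Dinur}. It gives NP-hardness, which factor graphs already have, and its proofs copy information, which destroys interference. The closest quantum results protect circuits against adversarial errors on a fraction $N^{-o(1)}$ of the qudits \cite{BGV}, or amplify the combinatorial gap of a Hamiltonian at the cost of growing degree and local dimension \cite{BNZ}.

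In this paper we prove a PCP theorem that preserves interference, with constant gap, constant degree and qubits. It shows that the separation of Ref.~\cite{GZD} holds at the largest possible scale, for models that a constant-depth circuit can sample, and at every noise rate at which these models are not classically simulable.

The intuition is as follows. A quantum amplitude is a sum over paths, and it vanishes when the paths cancel. A fault can spoil the cancellation in two ways: it can admit false paths, or it can reweight the true ones. A classical PCP addresses the first danger. To remove the second, we secret-share each path, so that a small fraction of the system carries no information about it and must reweight all paths equally.

We begin with the models. For a graph $G$ on $N$ vertices, with graph state $\ket G$ and invertible $2\times2$ matrices $M_j$, let
\begin{equation}
\ket Q=M_1\otimes\cdots\otimes M_N\ket G .
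\end{equation}
The QGM is the distribution $q$ obtained by normalizing $\ket Q$ and measuring its visible qubits in the computational basis \cite{GZD}. We call it \emph{shallow} if $G$ has bounded degree, all qubits are visible, and each $M_j$ is $HZ(\theta_j)$ or $HZ(\theta_j)H$. Here $H$ is the Hadamard gate and $Z(\theta)=\mathrm{diag}(1,e^{i\theta})$. Such a model is sampled by a constant-depth circuit.

We write $q_\eta$ for its distribution when every output bit is flipped independently with probability $\eta$. This is again a QGM. Indeed, flipping bit $j$ amounts to applying $Z$ in $\ket G$ to qubit $j$ or to all its neighbors. A hidden qubit joined to those vertices, with $M=\mathrm{diag}(\sqrt{1-\eta},\sqrt\eta)$, does this with probability $\eta$.

A factor graph defines $p(x)\propto\sum_h\prod_af_a(x,h)$, where $h$ is a string of hidden bits. We allow each factor to be any nonnegative integer function given by a Boolean circuit, which covers rational tables after rescaling. The size of the factor graph is the length of its description.

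For a Boolean circuit $f$, let $\gap(f)=\sum_x(-1)^{f(x)}$. Deciding whether $\gap(f)\ne0$ is complete for nondeterministic quantum polynomial time, $\mathsf{NQP}=\mathsf{coC_=P}$ \cite{FGHP}. This class is hard for the whole polynomial hierarchy, in the sense that $\mathsf{PH}\subseteq\mathsf{BPP}^{\mathsf{NQP}}$ \cite{TO}. Our main result is the following theorem:

\begin{theorem}\label{thm:pcp}
There is a constant $\delta>0$ with the following property. For every $S$ there is a shallow QGM $q$ on $N=S^{1+o(1)}$ qubits, with degree at most three, $M_j=HZ(\theta_j)$ and $\theta_j\in\{0,\pm\pi/4\}$. For every Boolean circuit $f$ with at most $S$ inputs and gates there is a string $z_f$ such that

(i) if $\gap(f)\neq0$, then $q(z_f)\ge4^{-N}$;

(ii) if $\gap(f)=0$, then $q(x)=0$ for every $x$ within Hamming distance $\delta N$ of $z_f$.

\noindent The model and the string can be computed in time polynomial in $S$.
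\end{theorem}

Telling (i) from (ii) is therefore NQP-complete. The corresponding statement for classical circuits of constant depth, with NP in place of NQP, is a form of the usual PCP theorem.

We next turn to representational power. We say that $p$ is within a factor $K$ of $q$ if $q(x)/K\le p(x)\le Kq(x)$ for all $x$. Put $\eta_*=\sin^2(\pi/8)$.

\begin{theorem}\label{thm:sep}
Fix $0<\eta\le1/2$.

(i) If $\eta<\eta_*$, there are $\epsilon>0$ and a family of shallow QGMs such that no polynomial-size family of factor graphs is within a factor $2^{\epsilon N}$ of $q_\eta$, unless PH collapses to its third level.

(ii) If $\eta\ge\eta_*$, every shallow QGM has a polynomial-size factor graph within a factor $1+2^{-N}$ of $q_\eta$.

(iii) Every shallow QGM on a subgraph of $\mathbb Z^D$, with $D$ fixed, has a polynomial-size factor graph within a factor $2^{O(N/(\log N)^{1/D})}$ of $q_\eta$.
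\end{theorem}

The uniform distribution is already within a factor $2^{O(N)}$ of $q_\eta$. Below the threshold, then, efficient factor graphs improve on coin tossing only by a constant in the exponent. Part (iii) shows that lattice constructions such as those of Refs.~\cite{GZD,FT} cannot have this property. The value $\eta_*$ and the argument for (ii) are known \cite{Reichardt,FT}.

\textbf{Proof of Theorem \ref{thm:sep}(ii) and (iii)}: The noisy measurement of one qubit has operators $\frac12(I\pm(aP+bP'))$, where $P,P'$ are signed Pauli matrices, $a,b\ge0$ and $a+b\le\sqrt2(1-2\eta)$. If $\eta\ge\eta_*$ then $a+b\le1$. So we may measure $P$ with probability $a$, measure $P'$ with probability $b$, and otherwise toss a fair coin. By the Gottesman--Knill theorem \cite{AG}, a polynomial-size Boolean circuit with independent biased coins samples the result, and such a circuit is a factor graph. Since $q_\eta\ge\eta^N$, it is enough to specify the biases to $O(N)$ bits.

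For (iii), let $\ell=\lceil(\log N)^{1/D}\rceil$, and let $B$ be the set of qubits with some coordinate equal to $a$ or $a+1$ modulo $\ell$. For some $a$ we have $|B|\le2DN/\ell$. The other qubits form cells of size $O(\log N)$ at mutual distance at least three, so the outcomes of different cells are independent. Let $p$ be the product of the cell marginals and the uniform distribution on $B$. Then $(2\eta)^{|B|}\le q_\eta/p\le2^{|B|}$, and rounding the tables completes the proof.

The separation in part (i) is stable. An arbitrary channel on $b$ qubits before readout changes each probability by a factor of at most $\eta^{-b}$, because the marginal on the other qubits is unchanged. Replacing every $M_j$ by a unitary within distance $\gamma$ changes it by a factor of at most $(1+2\gamma/\eta)^N$, because every noisy measurement operator is at least $\eta I$. So the separation survives a small constant miscalibration of all the parameters, together with adversarial tampering with a small constant fraction of the qubits.

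We now consider training. The loss minimized in Ref.~\cite{GZD} is the average of $-\log q(z)$ over the data, and it involves the normalization $\langle Q|Q\rangle$. The same paper suggests a penalty that keeps the $M_j$ well conditioned. For any factor graph, the loss and the log-normalization can be estimated to inverse-polynomial error with an NP oracle \cite{Stock}. For QGMs, unless PH collapses, no oracle in PH determines even their values per qubit to within a small constant:

\begin{theorem}\label{thm:loss}
For each of the following quantities there is a constant $\epsilon>0$ such that estimating it to additive error $\epsilon$ is NQP-hard:

(i) the loss $-\frac1N\log q_\eta(z)$ of a shallow QGM on one data point $z$, for any fixed $0<\eta<\eta_*$;

(ii) $\frac1N\log\langle Q|Q\rangle$ for bounded-degree QGMs whose matrices have condition number $\kappa$, for any fixed $\kappa>1+\sqrt2$;

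(iii) the log-norm per site of injective tensor network states whose degree, bond dimension and condition number are bounded by suitable constants.
\end{theorem}

All of these hardness results come from one statement about tensor networks. We regard $\gap(f)$ as a network with a single large tensor, and repeat the following two steps.

\begin{description}
\item \textbf{Step 1 (amplification):} Each tensor is secret-shared among a committee of vertices, chosen by random walks on an expander. This multiplies the tolerated fraction of faults by any desired constant, up to a fixed ceiling.
\item \textbf{Step 2 (splitting):} Each tensor of size $S$ is replaced by a bounded-degree network of about $S^{1/3}$ tensors of size about $S^{2/3}$. This divides the tolerated fraction by an absolute constant.
\end{description}

Step 1 pays for Step 2, and after $O(\log\log S)$ rounds all tensors have constant size. We arrive at the following theorem:

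\begin{theorem}\label{thm:tn}
There is a constant $\delta_0>0$ and a polynomial-time algorithm that maps a circuit $f$ with at most $S$ inputs and gates to a tensor network whose value is a positive multiple of $\gap(f)$. Its graph depends only on $S$, has bounded degree, and has $n=S^{1+o(1)}$ vertices. Each tensor has the form $T(y)=\sum_x(-1)^{g(x,y)}$ in a bounded number of bits. If $\gap(f)=0$, the value remains zero when fewer than $\delta_0n$ tensors are replaced by arbitrary complex tensors.
\end{theorem}

The outline follows Dinur's proof of the PCP theorem \cite{Dinur,RS} and composition with proofs of proximity \cite{PCPP}. Bafna, Nguyen and Zhang proposed multiparty computation as the quantum substitute for copying in gap amplification \cite{BNZ}, building on a classical use of fault-tolerant routing \cite{BMVY}. They identify composition as a missing step for Hamiltonians. Step 2 provides it for tensor networks. The secrecy we need is related to that of zero-knowledge proofs and PCPs \cite{IKOS,GOS}. Full proofs, with the sources of the other ingredients, are in the Supplementary Material.

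In summary, we have shown that exact destructive interference can be protected against a constant fraction of arbitrary faults. This yields a PCP theorem for NQP and an extensive separation between noisy shallow QGMs and all efficient factor graphs. Like the separation in Ref.~\cite{GZD}, ours concerns relative error on every string, including rare ones. We do not prove a separation in KL divergence or total variation distance, nor the quantum PCP conjecture for local Hamiltonians, and our constants are very small. It remains open whether a shallow model can have an extensive advantage on its own typical samples.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplementary Material}\end{center}

We first set up a fault model for tensor networks and show how to distribute one tensor over a complete graph and over a bounded-degree graph. We then prove Theorem \ref{thm:tn}, and deduce Theorems \ref{thm:pcp}, \ref{thm:sep}(i) and \ref{thm:loss}. Logarithms are binary, and $\tO$ hides factors polylogarithmic in the size parameters. Every construction takes polynomial time.

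\section{Tensor networks with faults}

A \emph{tensor} is a complex function of finitely many bits, called \emph{wires}. A \emph{leg} is a set of wires, possibly empty. A \emph{network} is a multigraph with a tensor at each vertex. Each edge joins two legs with the same number of wires, and the remaining legs are open. Loops are allowed and count twice towards the degree. The \emph{value} of a network is the product of its tensors, summed over the wires on its edges. Through the proof of Theorem \ref{thm:tn} we identify tensors that differ by a positive factor.

\begin{definition}[Size]
A tensor has size $S$ if it is given as $T(y)=\sum_x(-1)^{f(x,y)}$, where $f$ is a Boolean circuit of fan-in two with at most $S$ inputs and gates in total.
\end{definition}

Contracting any number of tensors adds their sizes, up to a constant factor. A constraint $c=0$ is imposed by adding $wc$ to the exponent and summing over a new bit $w$, which we call a \emph{multiplier}. In particular, if a circuit of size $S$ computes a map $\varphi$, then $\sum_x\ket{\varphi(x)}$ has size $O(S)$.

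\begin{definition}[Faults]
For a set $X$ of vertices and a set $F$ of edges, $\cN[X,F]$ is the linear span of the values obtained from $\cN$ by replacing the tensors in $X$ arbitrarily and inserting arbitrary matrices on the edges in $F$. We write $\cN[X]$ when $F$ is empty. For a set $B$ of legs of a tensor $T$, $T[B]$ is the space of tensors $ET$, where $E$ is an operator on the legs in $B$. If $\cN$ has $n$ vertices and no open legs, its robustness is
\[
\rho(\cN)=\min\{|X|/n:\ \cN[X]\ne\{0\}\}.
\]
\end{definition}

By linearity, it is enough to consider operators that are products over single wires, and replacements that \emph{pin} every wire of a vertex to a fixed value. We often \emph{host} several tensors at one vertex by contracting them, and bundle several edges into one. Pinning a host is the same as pinning all the tensors it hosts, with matching values on the contracted wires. So a fault at a host, or on a bundle, can be treated as separate faults on its pieces.

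We use polynomial codes \cite{AB}. Given $m\ge8$, let $k$ be the power of two with $m/16<k\le m/8$. Let $\F$ be the smallest field with $2^r\ge2m$ elements. Identify $[m]$ with $m$ points of $\F$, and fix a set $J$ of $k$ other points. Let $\mathcal P$ be the space of polynomials over $\F$ of degree less than $2k$. The values of $\pi\in\mathcal P$ at any $2k$ points determine $\pi$ linearly, and they are independent and uniform if $\pi$ is uniform. Interpolation and evaluation at $O(m)$ points have Boolean circuits of size $\tO(m)$ \cite{GG}. Define
\begin{equation}\label{eq:V}
V_0=\sum_{\pi\in\mathcal P}\ket{\pi(1),\dots,\pi(m)}\bra{(\pi(h))_{h\in J}} .
\end{equation}

\begin{lemma}\label{lem:code}
For $m\ge8$, a leg of $s$ wires has an encoding $V$ of size $\tO(s+m)$ into $m$ shares of $O(s/m+\log m)$ wires. It satisfies $V^TV=I$, and $V^TEV\in\mathbb CI$ whenever $E$ acts on at most $m/16$ shares.
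\end{lemma}

\begin{proof}
Pad the wires with zeros, cut them into groups of $rk$, and apply $V_0$ to each group. Share $i$ consists of all the values at $i$. A nonzero term of $\bra aV^TEV\ket b$ involves two tuples of polynomials that agree on at least $m-k\ge2k$ points. So the tuples are equal and $a=b$. The diagonal entry does not depend on $a$, because the values on at most $k$ shares are independent of those on $J$.
\end{proof}

To \emph{encode an edge} is to apply $V$ at both of its ends, which preserves the value of the network. The number of shares may depend on the edge.

\begin{lemma}\label{lem:rule}
Encode all edges of $\cN$, obtaining tensors $\widehat T_v$ whose legs are the shares. Replace $\widehat T_v$ arbitrarily for $v\in Y$, and by an element of $\widehat T_v[B_v]$ for $v\notin Y$. Call the shares in the sets $B_v$ damaged. If $F$ contains every edge with more than $1/16$ of its shares damaged, then the resulting value lies in $\cN[Y,F]$.
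\end{lemma}

\begin{proof}
Pin $Y$ and expand the operators into products. An edge with no end in $Y$ carries a matrix $V^TEV$, which is a scalar unless the edge is in $F$. On an edge with an end in $Y$, what remains can be absorbed into the tensor at that end.
\end{proof}

\section{Distributing a tensor over a complete graph}

The next lemma spreads a tensor evenly over $m$ parties, so that faulty parties affect only their own legs. Its proof adapts three tools from multiparty computation to signed sums: packed secret sharing \cite{FY}, permutation networks \cite{DIK}, and batch verification \cite{BH}.

\begin{lemma}\label{lem:dense}
Let $m\ge8$ and $S\ge m^3$. Let $T$ have size $S$ and $m$ legs of at most $S/m$ wires each. Then $T$ is the value of a network $\mathcal D$ with $m$ vertices, called parties, of size $\tO(S/m)$, where party $i$ carries leg $i$. There is one edge, called a link, of $\tO(S/m^2)$ wires for each of the $m^2$ ordered pairs of parties. If $|B|\le m/48$ and every party outside $B$ meets at most $m/48$ links of $F$, then
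\[
\mathcal D[B,F]\subseteq T[B].
\]
\end{lemma}

\begin{proof}
\emph{(a) Normal form.} Pad every leg to $\lfloor S/m\rfloor$ wires that $T$ ignores; their owners sum over the added wires at the end. Use copy gates to make the fan-out of the circuit at most two. Introduce a variable for each gate and impose its equation by a multiplier. The exponent is now a polynomial over $\F_2$ of degree at most three in $O(S)$ variables, each of which occurs in $O(1)$ monomials.

List the variables, padded with unused ones, in a register $(u_z)_{z\in\{0,1\}^\nu}$ with $2^\nu=O(S)$. A \emph{block} of a register consists of the $k$ entries whose indices agree outside the last $\log k$ bits. We identify the positions in a block with $J$. Divide the parties into at most $16$ classes of at most $k$ parties. Arrange the register so that, for each class and each $a$, the $a$th wires of its members occupy a block of their own, in a fixed order. The \emph{type} of such a block is its class. All other blocks, including those added below, have one further type.

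Color the monomials greedily with $O(1)$ colors, so that monomials of one color have the same degree $a$ and disjoint variables. Their sum is then $\sum_z\lambda_z\prod_{j\le a}u_{\sigma_j(z)}$ for some bits $\lambda_z$ and permutations $\sigma_j$. By the Bene\v s construction \cite{Benes}, every permutation of $\{0,1\}^\nu$ is a product of $2\nu-1$ maps $z\mapsto z\oplus s_ze$, where $e$ is a unit vector and $s_z\in\{0,1\}$. So a permuted register is reached through $O(\nu)$ new registers, each defined from the previous one by
\[
u'_z=(1+s_z)u_z+s_zu_{z\oplus e}.
\]
Impose these equations by registers of multipliers, and split every sum over $z$ into blocks. There are now $\tO(S/m)$ blocks, and the exponent $g$ is a sum of $\tO(S/m)$ terms
\begin{equation}\label{eq:term}
\sum_{h\in J}\lambda_h\prod_{j=1}^{a}b^{(j)}_{h\oplus e_j},\qquad a\le3 .
\end{equation}
Here each $b^{(j)}$ is a block, and each $e_j$ is zero or a unit vector of length $\log k$.

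\emph{(b) Sharing the blocks.} For every block $b$ and each of the $1+\log k$ shifts $e$, sum also over all $\pi_{b,e}\in\mathcal P$ with $\pi_{b,e}(h)=b_{h\oplus e}$ for $h\in J$. Party $i$ receives the values $\pi_{b,e}(i)$, and also its own wire if $b$ contains one. As $b$ and its polynomials vary, the data received by the $m$ parties run once over a binary linear space $L$. This space depends only on the type of $b$. The tensor $\ket L=\sum_{l\in L}\ket l$ has size $\tO(m)$ and has $O(\log^2m)$ wires per party.

The term (\ref{eq:term}) equals $\sum_{h\in J}\lambda_h\Pi(h)$, where $\Pi=\prod_j\pi_{b^{(j)},e_j}$ has degree less than $6k<m$. By interpolation it equals $\sum_{i\in[m]}\lambda'_i\Pi(i)$ for fixed $\lambda'_i\in\F$. Apply an $\F_2$-linear map $\F\to\F_2$ that fixes $1$, and add up the terms. This gives $g=\sum_ig_i$, where $g_i$ depends only on the data of party $i$ and has a circuit of size $\tO(S/m)$. Let $\Phi_i$ be the tensor that reads these data, multiplies by $(-1)^{g_i}$, and passes the party's own wires to leg $i$. The tensors $\Phi_i$, together with one tensor $\ket L$ per block, form a network with value $T$.

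Suppose that $\Phi_i$ is pinned for all $i\in B$. The pinned data specify values $y_B^*$ for the wires of $T$ owned by $B$. They also determine the missing phases $(-1)^{g_i}$, $i\in B$, so we can restore these at the cost of a global sign. Since $|J|+|B|\le2k$, every assignment of the blocks that is consistent with $y^*_B$ extends in the same number of ways to polynomials with the pinned values. The value on the other legs is therefore a multiple of the slice $T(y_B^*,\cdot)$. Hence the faulty value lies in $T[B]$.

\emph{(c) Preparing the shares.} We now let the parties produce the tensors $\ket L$ themselves, in batches. Let $L_\F$ be the $\F$-linear span of $L$. In a binary basis of $\F$, the tensor $\ket{L_\F}$ is $r$ copies of $\ket L$. Every party $j$ holds one tensor $\ket{L_\F}$ and sends its $i$th part to party $i$. For each of its coordinates, party $i$ thus receives $m$ field elements, and it applies $V_0^T$ to them.

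A nonzero term of this contraction is a vector $\boldsymbol\pi$ of polynomials in $\mathcal P$, one for each coordinate, with $\boldsymbol\pi(j)\in L_\F$ for all $j\in[m]$. Its output is $(\boldsymbol\pi(h))_{h\in J}$. By interpolation, this is a linear map onto $\Lambda=L_\F^J$. So the batch has value $\ket\Lambda$, which is $rk$ copies of $\ket L$.

Now pin the parties in $B$. Let $L'$ be the projection of $L_\F$ to the coordinates of the other parties. Let $L''\subseteq L'$ consist of the vectors whose extension by zero lies in $L_\F$. In a nonzero term, the other parties hold a vector $\boldsymbol\pi$ with $\boldsymbol\pi(j)\in L'$ for all $j\notin B$. There are at least $2k$ such $j$, so the output lies in $(L')^J$.

Take any $l\in L''$ and any $\psi\in\mathcal P$ that vanishes on $B$. Adding $\psi l$ to $\boldsymbol\pi$ changes no wire that meets $B$ and preserves all other constraints, so it permutes the nonzero terms. The values of $\psi$ on $J$ are arbitrary. Thus, as a function of the outputs outside $B$, the faulty batch is supported on $(L')^J$ and is constant on cosets of $(L'')^J$. The indicator of each such coset is a slice of $\ket\Lambda$, obtained by fixing the part of $B$. So the faulty batch lies in $\ket\Lambda[B]$. The operator on $B$ is absorbed by the faulty tensors $\Phi_i$, and (b) applies. Surplus copies of $\ket L$ are summed over by their holders and contribute only scalars.

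There are at most $17$ types, so $\tO(S/m^2)$ batches suffice. Each batch costs size $\tO(m)$ per party and $\tO(1)$ wires per pair of parties. This proves the lemma for $F=\emptyset$.

\emph{(d) Faulty links.} Instead of sending its wires directly to party $i$, party $j$ encodes them into $m$ shares by Lemma \ref{lem:code}. Share $l$ travels over the links $(j,l)$ and $(l,i)$, and party $i$ applies $V^T$. Since $S\ge m^3$, a share has $\tO(S/m^3)$ wires, and the size bounds are preserved. If $i,j\notin B$, at most $3m/48=m/16$ shares meet $B$ or $F$, so the connection is a multiple of the identity. Any other connection is some matrix, which is absorbed at its faulty end. This reduces the claim to the case $F=\emptyset$.
\end{proof}

\section{Distributing a tensor over a bounded-degree graph}

We now route the links through a sparse graph. For classical messages this is the problem of almost-everywhere transmission \cite{DPPU}, solved with constant degree and polylogarithmic work by Bafna and Minzer \cite{BM}. We give a short construction for quantum wires. It uses the fact that left and right multiplication in a group commute, which also underlies the codes of Ref.~\cite{DELLM}.

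\begin{lemma}\label{lem:sparse}
There is an absolute constant $d$ with the following property. Let $T$ be as in Lemma \ref{lem:dense}, with $m=p^3-p$ for an odd prime $p$. Then $T$ is the value of a network $\mathcal S$ on a graph with $m$ vertices and degree $4d$ that depends only on $m$. Vertex $i$ carries leg $i$ and has size $\tO(S/m)$. For every $X$ with $|X|\le m/20000$ there is a set $B$ with $|B|\le400|X|$ and $\mathcal S[X]\subseteq T[B]$.
\end{lemma}

\begin{proof}
Identify the parties with $\Gamma=\mathrm{SL}_2(\F_p)$. By Selberg's theorem, the Cayley graphs generated by the two elementary matrices with off-diagonal entry $1$, and their inverses, have a spectral gap independent of $p$ \cite{Lub}. Add the identity and take all products of a large fixed length. This gives a symmetric list $\Sigma$ of $d\ge8$ elements, including the identity, whose walk operator has norm at most $1/64$ on functions of mean zero. Every element of $\Gamma$ is then a word in $\Sigma$ whose length is a power of two and is $O(\log m)$. The graph has edges $(a,sa)$ and $(a,as)$ for all $a\in\Gamma$ and $s\in\Sigma$.

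For a word $w$ of length $2^j$ we define a channel $C(w,a)$ that carries one wire from $a$ to $wa$. If $j=0$, it uses the edge $(a,wa)$. Otherwise write $w=w_2w_1$ with halves of equal length. Vertex $a$ encodes the wire into $d$ shares, indexed by $\Sigma$. Each wire of share $s$ follows the route
\[
a\ \longrightarrow\ as\ \xrightarrow{\,C(w_1,\,as)\,}\ w_1as\ \xrightarrow{\,C(w_2,\,w_1as)\,}\ was\ \longrightarrow\ wa ,
\]
and $wa$ applies $V^T$. For fixed $w$, let $c_j$ bound the total size that the channels $C(w,a)$, $a\in\Gamma$, place at one vertex. The maps $a\mapsto as$ and $a\mapsto w_1as$ are bijections, so $c_j=O(1+c_{j-1})$. Hence $c_j=2^{O(j)}$, which is polylogarithmic in $m$.

Let $\xi=|X|/m$. We define sets $D_w\subseteq\Gamma$ recursively. The set $D_w$ contains $a$ if $a\in X$ or $wa\in X$. When $j>0$, it also contains $a$ if $as\in U:=D_{w_1}\cup w_1^{-1}D_{w_2}$ for more than $d/16$ choices of $s$. By induction and Lemma \ref{lem:code}, if $a\notin D_w$, then $C(w,a)$ with $X$ pinned is a multiple of the identity.

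We claim that $D_w$ has density at most $4\xi$. This is clear for $j=0$. For $j>0$, the density $u$ of $U$ is at most $8\xi\le1/32$ by induction. By Chebyshev's inequality, the fraction of vertices with more than $d/16$ neighbors $as$ in $U$ is at most $64^{-2}u/32^{-2}=u/4\le2\xi$. The two endpoints contribute at most another $2\xi$, which proves the claim.

Take $\mathcal D$ from Lemma \ref{lem:dense}, and choose a word $w_g$ for every $g\in\Gamma$. Send each wire of the link $(a,ga)$ through its own copy of $C(w_g,a)$. This adds size $m\cdot\tO(S/m^2)$ at every vertex. The set $F=\{(a,ga):a\in D_{w_g}\}$ has at most $4m|X|$ links. So at most $384|X|$ parties meet more than $m/48$ of them. Let $B$ consist of these parties and $X$. Then $|B|\le400|X|\le m/48$, and $\mathcal S[X]\subseteq\mathcal D[B,F]\subseteq T[B]$.
\end{proof}

\section{Proof of Theorem 4}

Put $d_0=4d+1$. The following lemma describes one round.

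\begin{lemma}\label{lem:round}
There are absolute constants $\delta_0,C,S_0>0$ with the following property. Let $\cN$ have no open legs, $n$ vertices, degree at most $d_0$, and tensors of size $S\ge S_0$. Then there is a network $\cN'$ with the same value, degree at most $d_0$, and $nm$ vertices of size $\lceil(S/m)\log^CS\rceil$, where $S^{1/3}/16\le m\le S^{1/3}$. Its graph depends only on $S$ and the graph of $\cN$, and
\[
\rho(\cN')\ge\min\{\rho(\cN),\delta_0\}.
\]
\end{lemma}

\begin{proof}
We first add edges with no wires, which changes neither the value nor the robustness. Double every edge and add loops to make the graph regular. Then superimpose a constant-degree expander, which can be constructed for every $n$ \cite{Dinur}. The graph is now $d_1$-regular, and its symmetric walk matrix $A$ has norm at most $\lambda<1$ on functions of mean zero. The constants $d_1$ and $\lambda$ are absolute. Set
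\[
\alpha=\frac1{4608\,d_1},\qquad\delta_0=\frac{\alpha^2(1-\lambda)}{135\cdot10^5},\qquad t=\lceil1/\delta_0\rceil ,
\]
and define the doubly stochastic matrices
\[
P=\frac1t\sum_{i=0}^{t-1}A^i,\qquad P'=\frac{I+A}2\,P,\qquad\mu=\frac1{2t+1}\sum_{i=0}^{2t}A^i .
\]
Entrywise we have $P'\le\frac1t\sum_{i=0}^tA^i$. For a set $F$ of ordered pairs of vertices, write $\mu(F)=\frac1n\sum_{(x,y)\in F}\mu(x,y)$.

\emph{Amplification.} Let $c=8td_1^t$. The committee of an edge $uv$ is a list of $c$ vertices in which $x$ appears $c\,(P(u,x)+P(v,x))/2$ times. Encode the edge into $c$ shares, one for each entry. The encoded tensor $\widehat T_v$ has $m_1=d_1c$ legs. Replace it by the network $\mathcal D_v$ of Lemma \ref{lem:dense}, using a large enough constant multiple of $S$ as the size parameter. Host each party at the committee entry of its share.

A fraction $P'(v,x)$ of the parties of $\mathcal D_v$ is hosted at $x$. So every vertex hosts $m_1$ parties in all, and has size $\tO(S)$. The two ends of a share have the same host and are contracted there. Bundle all links that go from a party at $x$ to a party at $y$ into one edge $(x,y)$. Such links exist only if $\mu(x,y)>0$. We obtain a network $\cH$ with one edge, possibly empty or a loop, for each ordered pair with $\mu(x,y)>0$.

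\emph{Splitting.} By Bertrand's postulate, choose a prime $p$ so that $m=p^3-p$ lies in the stated range. Let $M$ be the largest multiple of $8(2t+1)d_1^{2t}$ with $2M\le m$. For large $S_0$ we have $M\ge m/4$. Encode the edge $(x,y)$ of $\cH$ into $M\mu(x,y)$ shares. Every vertex then has $2M$ legs of $\tO(S/m)$ wires. Add empty legs to reach $m$, and apply Lemma \ref{lem:sparse} at every vertex, with size parameter $\tO(S)$. The result is $\cN'$. Its value, degree, size and graph are as stated.

\emph{Faults in $\cH$.} Suppose that $\cN'[X]\neq\{0\}$, and let $|X|=\xi nm$. Let $X_x$ be the part of $X$ in the network that replaced $x$. Let $Y$ be the set of $x$ with $|X_x|>m/20000$, so that $|Y|\le20000\xi n$. For $x\notin Y$, Lemma \ref{lem:sparse} gives a set of at most $400|X_x|$ damaged shares. Let $F$ consist of the edges of $\cH$ that meet $Y$ or have more than $1/16$ of their shares damaged. Lemma \ref{lem:rule} gives $\cN'[X]\subseteq\cH[Y,F]$, and
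\begin{equation}\label{eq:upper}
\mu(F)\le\frac{2|Y|}n+\frac{16\cdot400\,|X|}{nM}\le10^5\xi .
\end{equation}

\emph{Faults in $\cN$.} The fraction of the links of $\mathcal D_v$ that are bundled into $F$ is
\[
\phi_v=\sum_{(x,y)\in F}P'(v,x)P'(v,y).
\]
Let $B_v$ be the set of parties of $\mathcal D_v$ that meet more than $m_1/48$ such links. It contains every party of $\mathcal D_v$ hosted in $Y$, and $|B_v|\le96\phi_vm_1$. Let $U=\{v:\phi_v>\alpha\}$. For $v\notin U$ we have $|B_v|\le c/48$, so the faulty $\mathcal D_v$ lies in $\widehat T_v[B_v]$ by Lemma \ref{lem:dense}. These sets damage at most $c/24$ shares of any edge. Lemma \ref{lem:rule} now gives $\cH[Y,F]\subseteq\cN[U]$. Hence $\zeta:=|U|/n\ge\rho(\cN)$, and we may assume $\zeta>0$.

\emph{Counting.} We use a walk of random length, as in Ref.~\cite{RS}. Let $v_0,\dots,v_{2t}$ be a stationary walk, and let $K$ count its visits to $U$. Choose $\ell$ independently and uniformly in $\{0,\dots,2t\}$. The event $\mathcal E$ that $(v_0,v_\ell)\in F$ has probability $\mu(F)$. By reversibility and the Cauchy--Schwarz inequality,
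\[
\alpha\zeta\le\frac1n\sum_{v\in U}\phi_v\le\frac1{t^2}\sum_{i,j=0}^t\Pr[v_i\in U,\ (v_0,v_{i+j})\in F]
\le\frac{2t+1}{t^2}\,\mathbb E[K1_{\mathcal E}]\le\frac3t\sqrt{\mu(F)\,\mathbb E[K^2]} .
\]
The spectral bound gives $\Pr[v_i,v_j\in U]\le\zeta^2+\zeta\lambda^{|i-j|}$. So $\mathbb E[K^2]\le9t^2\zeta^2+6t\zeta/(1-\lambda)$, and
\[
\mu(F)\ge\frac{\alpha^2(1-\lambda)}{135}\min\{t\zeta,1\}.
\]
With (\ref{eq:upper}), this yields $\xi\ge\delta_0\min\{t\zeta,1\}\ge\min\{\rho(\cN),\delta_0\}$.
\end{proof}

We can now prove Theorem \ref{thm:tn}.

\begin{proof}
Start from a single vertex with tensor $\sum_x(-1)^{f(x)}$. If $\gap(f)=0$, this network has robustness $1$. Apply Lemma \ref{lem:round} until the size bound is at most $S_0$. For large $S_0$, a round takes a size bound $s$ to at most $s^{3/4}$, so there are $O(\log\log S)$ rounds. In each round, the product of the number of vertices and the size bound grows by a factor between $1$ and $2\log^CS$. The final number of vertices thus satisfies $S/S_0\le n\le S\,2^{O((\log\log S)^2)}$, and the total running time is polynomial. The value changes only by positive factors. If it is zero, the robustness never falls below $\delta_0$.
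\end{proof}

\section{Proof of Theorem 1}

\begin{proof}
Take the network of Theorem \ref{thm:tn}. Pad it with unused bits, so that every edge has $S_0$ wires and every vertex has $S_0$ summed variables. This preserves the conclusions of that theorem. The exponent at vertex $v$ is a polynomial $\sum_Ac_{v,A}\prod_{j\in A}x_j$ over $\F_2$ in a bounded number of variables, and only the coefficients $c_{v,A}$ depend on $f$. We rewrite the value in three steps.

First, for every $v$ and $A$, introduce a variable constrained to equal $c_{v,A}$. Multiply it by the factors $x_j$ one at a time, with a new variable for each product, and use the last variable in place of the monomial. Impose all the constraints by multipliers. The total exponent becomes $g(u)+z_f\cdot u$, where $g$ consists of quadratic and cubic monomials and does not depend on $f$.

Second, remove each cubic monomial by the identity
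\[
(-1)^{abc}=\exp\frac{i\pi}4\Big[a+b+c-(a\oplus b)-(a\oplus c)-(b\oplus c)+(a\oplus b\oplus c)\Big].
\]
Give each of the seven parities a new variable, constrained by a multiplier. That variable carries an angle $\pm\pi/4$. All other variables have angle zero.

Third, replace each variable that occurs in more than three quadratic monomials by one copy for each occurrence. Join consecutive copies by equality constraints, again with multipliers. A linear term stays on the first copy.

The quadratic monomials now define a graph $G$ of degree at most three on $N=\Theta(n)$ vertices. The graph and the angles depend only on $S$. Extend $z_f$ by zeros, so that it vanishes wherever $\theta_j\neq0$. For $M_j=HZ(\theta_j)$ we have
\begin{equation}
\langle x|Q\rangle=2^{-N}\sum_{u\in\{0,1\}^N}(-1)^{\sum_{ij\in G}u_iu_j+x\cdot u}\;e^{i\sum_j\theta_ju_j}.
\end{equation}
At $x=z_f$, the sum is a positive integer times the value of the padded network, which is itself an integer. If $\gap(f)\ne0$, it follows that $q(z_f)\ge4^{-N}$.

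Changing one bit of $x$ inserts a sign $(-1)^{u_j}$. If $u_j$ is the multiplier of an equality between copies, this shifts some copies of one variable by a constant. Before the third step, every variable belonged to one vertex or one edge of the network. So, once the new variables are summed out, each changed bit has altered at most two tensors. If $\gap(f)=0$, the amplitude therefore vanishes whenever $x$ and $z_f$ differ in fewer than $\delta_0n/2$ positions. Since $N=O(n)$, this gives the constant $\delta$.
\end{proof}

\section{Proof of Theorems 2 and 3}

It remains to pass from Theorem \ref{thm:pcp} to every noise rate below $\eta_*$. Let $\Pi_{\theta,b}=\frac12(I+(-1)^b(X\cos\theta-Y\sin\theta))$ be the projector for outcome $b$ after $HZ(\theta)$. Its noisy version is $E_{\theta,b}=(1-\eta)\Pi_{\theta,b}+\eta\Pi_{\theta,1-b}$. The next lemma applies Reichardt's magic state distillation \cite{Reichardt} to measurements.

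\begin{lemma}\label{lem:distill}
Fix $0<\eta<\eta_*$ and $\gamma>0$. There is an integer $R$ such that, for each $(\theta,b)\in\{(0,0),(0,1),(\pm\pi/4,0)\}$, there are an angle $\theta'=\pm\theta$ and a linear code $\mathcal C\subseteq\F_2^R$ whose isometry $W\ket u\propto\sum_{v\in\mathcal C,\ |v|\equiv u\ (\mathrm{mod}\ 2)}\ket v$ satisfies
\[
W^\dagger E_{\theta',b}^{\otimes R}\,W=c\,(\Pi_{\theta,b}+\gamma'\Pi_{\theta,1-b})
\]
for some $c>0$ and $0\le\gamma'\le\gamma$.
\end{lemma}

\begin{proof}
For $\theta=0$ take $\mathcal C=\F_2^R$. Then $W\ket\pm=\ket\pm^{\otimes R}$ and $\gamma'=(\eta/(1-\eta))^R$.

For angles $\pm\pi/4$ we have $2E=I+x(X+sY)$, where $s=\pm1$ and $x=(1-2\eta)/\sqrt2\in(1/2,1/\sqrt2)$. First let $\mathcal C$ be the Hamming code of length seven. Its words have weights $0,3,4,7$, with multiplicities $1,7,7,1$. Expand $(2E)^{\otimes7}$ into terms $x^{|a|}(is)^{|a'|}X^aZ^{a'}$ with $a'\subseteq a$. Under $W^\dagger(\cdot)W$, the operator $X^aZ^{a'}$ becomes $X^{|a|}Z^{|a'|}$ if $a,a'\in\mathcal C$, and zero otherwise. Codewords with $a'\subseteq a$ satisfy $a'=0$, $a'=a$ or $|a|=7$. Hence
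\[
W^\dagger(2E)^{\otimes7}W=(1+14x^4)\,[\,I+x'(X-sY)\,],\qquad x'=\frac{7x^3+8x^7}{1+14x^4}.
\]
This operator is positive, so $x'\le1/\sqrt2$. Moreover
\[
x'-x=\frac{x(4x^2-1)(1-2x^2)(1-x^2)}{1+14x^4}>0\qquad\text{for }1/2<x<1/\sqrt2 ,
\]
so the iterates converge to $1/\sqrt2$. Concatenating $\ell$ times gives an isometry of the stated form with $R=7^\ell$. Taking $\theta'=(-1)^\ell\theta$, we get $\gamma'\to0$ as $\ell$ grows.
\end{proof}

Take the model of Theorem \ref{thm:pcp} and $\gamma=2^{-5/\delta}$. Encode each qubit $j$ of $\ket G$ by the isometry of Lemma \ref{lem:distill}, which depends only on $\theta_j$. The encoded state is proportional to
\[
\sum_{v_j\in\mathcal C_j}(-1)^{\sum_{ij\in G}|v_i||v_j|}\ket{v_1,\dots,v_N}.
\]
Choose an information set for each code. The other bits of $v_j$, and its parity, are linear functions of the information bits. Applying $H$ to the other qubits therefore turns the encoded state into a graph state of degree at most $4R$. On this graph, use $HZ(\theta'_j)$ for the information qubits and $HZ(\theta_j')H$ for the others. We obtain a shallow QGM $q'$ on $RN$ qubits that depends only on $S$ and $\eta$.

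Let $z'_f$ repeat each bit of $z_f$ exactly $R$ times. By Lemma \ref{lem:distill},
\[
q'_\eta(z'_f)=C_S\sum_xq(x)\prod_{j:\ x_j\ne(z_f)_j}\gamma'_j ,
\]
where $C_S=\prod_jc_j$ is a product of fixed constants and does not depend on $f$. Theorem \ref{thm:pcp} now gives
\begin{equation}\label{eq:gap}
q'_\eta(z'_f)\ge C_S\,2^{-2N}\ \text{ if }\gap(f)\ne0,\qquad
q'_\eta(z'_f)\le C_S\,2^{-5N}\ \text{ if }\gap(f)=0 .
\end{equation}
We set $\epsilon=1/R$, so that an error of $\epsilon$ per qubit is a total error of $N$.

\begin{proof}[Proof of Theorem \ref{thm:sep}(i)]
Suppose that polynomial-size factor graphs $p$ are within a factor $2^{\epsilon RN}=2^N$ of $q'_\eta$. By (\ref{eq:gap}), $p(z_f')$ is at least $C_S2^{-3N}$ in one case and at most $C_S2^{-4N}$ in the other. This probability is a ratio of two $\#\mathsf P$ functions of $z'_f$ and the factor graph. Stockmeyer's theorem approximates each such function to inverse-polynomial relative error in randomized polynomial time with an NP oracle \cite{Stock}. Taking the factor graph and the random bits as advice, we obtain $\mathsf{NQP}\subseteq\mathsf{P^{NP}/poly}$. Since $\mathsf{PH}\subseteq\mathsf{BPP^{NQP}}$ \cite{TO}, it follows that $\mathsf{NP^{NP}}\subseteq\mathsf{P^{NP}/poly}$. As in Ref.~\cite{GZD}, the Karp--Lipton theorem \cite{KL} relative to NP then collapses PH to its third level.
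\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Part (i) follows directly from (\ref{eq:gap}).

For (ii), let $\eta=1/(1+\kappa^2)$. Then $\eta<\eta_*$, because $\kappa>\cot(\pi/8)=1+\sqrt2$. Replace each matrix $M_j$ of $q'$ by $\mathrm{diag}(1,1/\kappa)\,X^{(z'_f)_j}M_j$, which has condition number $\kappa$. The new state has $\langle Q|Q\rangle=q'_\eta(z'_f)/(1-\eta)^{RN}$, so (\ref{eq:gap}) applies again.

For (iii), take the network of Theorem \ref{thm:tn} and contract its loops. If some tensor $T_v$ is zero, then $\gap(f)=0$ and there is nothing to decide. Otherwise let $\Pi_v$ be the projector onto $T_v$. Place a maximally entangled state on every edge, and apply $\Pi_v+\gamma(I-\Pi_v)$ at every vertex, for a new constant $0<\gamma<1$. This is an injective tensor network state with condition number at most $1/\gamma$. Its squared norm is $\sum_X\gamma^{2|X|}\Pr[X]$, where $\Pr[X]$ is the probability that the tests $\Pi_v$ on the entangled states fail exactly on $X$. If $\gap(f)\ne0$, then $\Pr[\emptyset]\ge2^{-O(n)}$, because the value of the network is a nonzero integer. If $\gap(f)=0$, then $\Pr[X]=0$ for $|X|<\delta_0n$, so the squared norm is at most $\gamma^{2\delta_0n}$. For small enough $\gamma$, the two cases differ by a factor $2^{\Omega(n)}$.
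\end{proof}

\end{document}
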